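# New bounds on collusion in top trading cycles with one-seat schools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the top trading cycles mechanism (TTCM), no mutual best group can gain by misreporting and then reallocating its seats. This paper counts the pairs of students who can. There are $n$ students and at least $n$ one-seat schools, all acceptable, and preferences are i.i.d. multinomial logit. Among all Pareto efficient and group strategy-proof mechanisms, serial dictatorship minimizes the expected number of pairs that can collude to obtain their first choices. For $n\ge4$, a TTCM attains this minimum only if it is a bi-polar serial dictatorship. Serial dictatorship also minimizes the expected number of all colluding pairs, up to an error of $O(n)$ when the logit weights have bounded ratios. With $n$ schools and uniform preferences, this minimum is $n^2/12+O(n)$, or asymptotically one pair in six.

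## 1 Introduction

The top trading cycles mechanism (TTCM) of Shapley and Scarf (1974) and Abdulkadiroğlu and Sönmez (2003) is Pareto efficient and group strategy-proof. A group of students may nevertheless *collude*: it misreports and then reallocates the seats it receives, so that no member loses and some member gains. Chen, Chen and Hsu (2021) show that under the TTCM no *mutual best group*, the set of students who leave in one step of the algorithm, can do this. Serial dictatorship (SD) lacks this property.

Their Example 4 suggests looking at the remaining coalitions. School $a$ has one seat and priority order $1,2,3$. School $b$ has two seats and priority order $3,1,2$. Student 1 prefers $b$, and students 2 and 3 prefer $a$. Under SD with order $1,2,3$, the pair $\{1,3\}$ can collude. The TTCM prevents this by giving $a$ to student 3. But now student 1 can claim $a$ and swap with student 2. The collusion has moved from one pair to another.

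The first question is therefore how much collusion is unavoidable. Pápai (2000) noted that efficient and group strategy-proof mechanisms cannot exclude it altogether, and her reallocation-proofness excludes only a restricted kind. Mandal and Roy (2021) prove the impossibility even for single-peaked preferences. These results establish that some pair can collude at some profile. We determine how many pairs can do so on average. With $n$ students, $n$ acceptable one-seat schools and independent uniform preferences, every Pareto efficient and group strategy-proof mechanism lets an expected fraction of at least $1/6-O(1/n)$ of all pairs collude. The constant $1/6$ is sharp.

The second question is which mechanism allows the least collusion. We answer it for $m\ge n$ acceptable one-seat schools and i.i.d. logit preferences, so that schools may differ in popularity. Within the same class of mechanisms, SD exactly minimizes the expected number of pairs that can collude to get their first choices (Theorem 1). It minimizes the expected number of all colluding pairs up to an error linear in $n$, for bounded differences in popularity (Theorem 2). For $n\ge4$, every TTCM is strictly worse than SD by the first measure, unless it is an SD in which the first two students share their rights (Theorem 3). Counting pairs thus reverses the comparison based on mutual best groups.

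A strict ranking is not what earlier work would lead one to expect. When students are assigned to roles at random, the TTCM and SD produce the same lottery (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998), and so does every mechanism in our class (Bade, 2020). Pycia (2019) and Che and Tercieux (2026) obtain further equivalences. Collusion depends on the outcomes at two profiles at once, and it separates these mechanisms even in the limit: some of them let asymptotically at least one pair in four collude (Example 2). Our proofs still use Bade's theorem. A convexity argument bounds the two-profile quantity by one-profile quantities, and the bound is tight for SD.

Long and Velez (2021) also use Bade's theorem to sum probabilities over students, for a fairness criterion that favors top trading cycles. Ranking mechanisms by manipulability follows Pathak and Sönmez (2013), and quantifying an impossibility under random preferences follows Friedgut et al. (2011). These papers do not consider reallocation. To our knowledge, the frequency of such collusion has not been bounded before.

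Section 2 gives the model. Section 3 defines colluding pairs and counts them under SD. Section 4 proves two comparisons with SD, Section 5 derives the main results, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $I$ be a set of $n$ **students** and $O$ a set of $m\ge n$ **schools**. Each school has one seat, and every student prefers every school to being unassigned. Student $i$ has a strict order $P_i$ over $O$, with weak order $R_i$. Let $U(P_i,a)$ be the set of schools he strictly prefers to $a$. We write $P_{-ij}$ for the preferences of the students other than $i$ and $j$.

A **mechanism** $\varphi$ selects a matching $\varphi(P)$ at each profile $P$. It is **Pareto efficient** if $\varphi(P)$ is never Pareto dominated. It is **group strategy-proof** if no group can misreport so that all its members are weakly better off and one is strictly better off. Let $\Phi$ be the set of mechanisms with both properties. They assign every student a school.

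Preferences follow the **logit model** with weights $w_a>0$. We use its standard representation: the variables $e_{ka}$, for $k\in I$ and $a\in O$, are independent and exponential with rate $w_a$, and student $k$ ranks schools in increasing order of $e_{ka}$. Let $\kappa=\max_a w_a/\min_a w_a$. Preferences are **uniform** when all weights equal 1.

Sums over $\{i,j\}$ run over unordered pairs of distinct students, and sums over $(i,j)$ run over ordered pairs.

### 2.2 The top trading cycles algorithm

Each school has a strict priority order over $I$. In every step, the remaining students point to their favorite remaining schools, and the remaining schools point to their highest-priority remaining students. Students on cycles leave with the schools they point to. The order in which cycles are removed does not affect the outcome. Each priority profile defines a **TTCM**, and every TTCM belongs to $\Phi$.

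If all schools have the same order, the TTCM is the **serial dictatorship**, in which students choose one at a time. If the orders differ at most by an interchange of the first two students, it is a **bi-polar serial dictatorship** (Bogomolnaia, Deb and Ehlers, 2005).

### 2.3 Three known results

**Fact 1** (Pápai, 2000; Takamiya, 2001). Every $\varphi\in\Phi$ is *non-bossy*: a student who changes his report without changing his school does not change the matching. It is also *monotonic*: if $\varphi(P)=\mu$ and $U(P'_k,\mu_k)\subseteq U(P_k,\mu_k)$ for all $k$, then $\varphi(P')=\mu$.

**Fact 2** (Bade, 2020). Fix a list of $n$ preferences and hand them to the students by a uniformly random bijection. The joint distribution of the schools received by the $n$ entries of the list is the same for all $\varphi\in\Phi$.

**Fact 3** (Pycia and Ünver, 2017; Bade, 2020). Let $\varphi\in\Phi$ and $m\ge4$. One can give each school a controlling student, and mark at most one school as *brokered*, so that the following holds at every profile. Let each school point to its controller. Let each student point to his favorite school, except that the controller of the brokered school skips that school. Then every student on a cycle receives the school he points to.

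Fact 3 describes the first round of the trading cycles representation of $\varphi$. A TTCM satisfies it for every $m$, with no brokered school.

## 3 Colluding pairs

### 3.1 Definition

Fix $\varphi\in\Phi$, students $i$ and $j$, and $P_{-ij}$. Let $A_{ij}$ be the set of pairs $(a,b)$ such that some reports of $i$ and $j$ give $a$ to $i$ and $b$ to $j$. Let $C_{ij}$ be the set of schools that occur in these pairs.

**Definition 1.** The pair $\{i,j\}$ **can collude** at $P$ if there are schools $a,b$ such that

1. $(a,b)\in A_{ij}$ or $(b,a)\in A_{ij}$, and
2. $a\,R_i\,\varphi_i(P)$ and $b\,R_j\,\varphi_j(P)$, with at least one preference strict.

The collusion is **full** if $a$ and $b$ are the favorite schools of $i$ and $j$ in $C_{ij}$. It is **first-choice** if they are their favorite schools in $O$.

A pair can collude exactly when it violates the collusion-proofness condition of Chen, Chen and Hsu. Let $N(\varphi)$, $N^*(\varphi)$ and $N^1(\varphi)$ be the expected numbers of pairs that have, respectively, a collusion, a full collusion and a first-choice collusion. Then $N\ge N^*\ge N^1$.

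**Example 1.** Consider SD with order $1,2,3$ and schools $a,b,c$. Student 1 ranks $a$ first, student 3 ranks $b$ first, and student 2 has the order $b,c,a$. The truthful outcome is $(a,b,c)$. If student 1 asks for $b$, the outcome is $(b,c,a)$. After a swap, students 1 and 3 both have their first choices.

### 3.2 Finding full collusions

**Lemma 1.** *Let $y$ and $x$ be the favorite schools of $i$ and $j$, respectively, in $C_{ij}$.*

1. *Students $i$ and $j$ receive $(y,x)$ at $P$ if and only if $(y,x)\in A_{ij}$.*
2. *They have a full collusion if and only if $(x,y)\in A_{ij}$ and $(y,x)\notin A_{ij}$.*

*Proof.* For the two students, $(y,x)$ Pareto dominates every other element of $A_{ij}$. Part 1 follows from group strategy-proofness, and part 2 follows from part 1. ∎

### 3.3 Collusion under serial dictatorship

**Proposition 1.** *We have $N(SD)\le N^*(SD)+\kappa n$. If $m=n$ and preferences are uniform, then, with $h_n=\sum_{k\le n}1/k$,*
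$$N^*(SD)=\frac{n^2-5n+4h_n}{12},\qquad N^1(SD)=\frac1{n^2}\binom{n+1}{4}.$$

*Proof.* Let $i$ precede $j$, with $d$ students between them. Then $C=C_{ij}$ is the set of schools left at $i$'s turn. Write $c=|C|$.

Let $L$ be the set that the $d$ students would take from $C$ if $i$ took nothing. Let $L(a)$ consist of $a$ and the schools they take after $i$ takes $a$. Thus $(a,b)\in A_{ij}$ if and only if $a\in C$ and $b\in C\setminus L(a)$.

The set $L(a)$ consists of $L$ and exactly one more school. Indeed, by induction along the order, each student's choice in the first run is either already gone in the second run or is also his choice there.

Let $y,x$ be as in Lemma 1, and suppose the pair can collude. Student $i$ receives $y$ truthfully, so he must end up with $y$. By group strategy-proofness the collusion involves a swap. Hence $(a,y)\in A_{ij}$ for some $a$, and so $y\notin L$. Lemma 1 also gives $(y,x)\notin A_{ij}$.

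If the pair has no full collusion, then $(x,y)\notin A_{ij}$. So $y$ is the unique element of $L(x)\setminus L$. This element does not depend on $P_i$, so the event has probability at most $\kappa/c$. Fewer than $c$ students follow $i$, and the first claim follows.

Now let preferences be uniform and put $r=c-1-d$. The schools $x$ and $y$ differ with probability $(c-1)/c$. Given that they differ, $y\notin L(x)$ has probability $r/(c-1)$. Both $y\notin L(x)$ and $x\notin L(y)$ hold exactly when $x,y\notin L$, which has probability $r(r+1)/(c(c-1))$. A full collusion therefore has probability
$$\frac{c-1}{c}\left(\frac r{c-1}-\frac{r(r+1)}{c(c-1)}\right)=\frac{rd}{c^2}.$$
A first-choice collusion has $(c/m)^2$ times this probability. When $m=n$, the number $d$ runs from $0$ to $c-2$, and $\sum_d rd=\binom c3$. Summing over $c\le n$ gives both formulas. ∎

## 4 Two comparisons with serial dictatorship

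Both comparisons use Fact 2 in the following form.

**Lemma 2.** *Fix preferences $Q,Q'$, schools $a,b$ and a distribution $\nu$ over preferences. Let $i$ report $Q$, let $j$ report $Q'$, and draw the other reports independently from $\nu$. Then $\sum_{(i,j)}\Pr(\varphi_i=a,\ \varphi_j=b)$ is the same for all $\varphi\in\Phi$.*

*Proof.* Apply Fact 2 to the list consisting of $Q$, $Q'$ and $n-2$ independent draws from $\nu$. The holders of the first two entries form a uniformly random ordered pair. Given this pair, the other reports are independent with distribution $\nu$. ∎

### 4.1 Obtaining two schools in both ways

Fix distinct schools $x,y$ and a set $X\subseteq O\setminus\{x,y\}$. Let $Q$ rank the schools of $X$ first, then $x$, then $y$, then the rest, using a fixed order within $X$ and within the rest. Let $Q'$ be $Q$ with $x$ and $y$ interchanged. Define two events, both depending only on $P_{-ij}$:

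- $F_{ij}$: when $i$ reports $Q$ and $j$ reports $Q'$, student $i$ receives $x$ and student $j$ receives $y$.
- $G_{ij}=F_{ij}\cap F_{ji}$.

When $X=\emptyset$, Lemma 1 shows that $F_{ij}$ is the event $(x,y)\in A_{ij}$. Put
$$\Delta_\varphi(x,y,X)=\sum_{(i,j)}\Pr(F_{ij}\setminus F_{ji}).$$

**Proposition 2.** *For every $\varphi\in\Phi$ and all $x,y,X$, we have $\Delta_\varphi(x,y,X)\ge\Delta_{SD}(x,y,X)$.*

We first need a lemma. For the students $k\ne i,j$, collect the variables into
$$\xi=(e_{kx})_k,\qquad \eta=(e_{ky})_k,\qquad \omega=(e_{ka})_{k,\ a\ne x,y}.$$
We allow entries of $\xi$ and $\eta$ to equal $\infty$, which puts the school at the bottom of the list. If both entries are infinite, $x$ precedes $y$. For fixed $\omega$, write $F_{ij}(\xi,\eta)$ for the statement that $F_{ij}$ holds.

**Lemma 3.** *Fix $\omega$.*

1. *$F_{ij}(\xi,\eta)$ implies $F_{ij}(\xi,\infty)$, $F_{ij}(\infty,\eta)$ and $F_{ij}(\infty,\infty)$, all with the same matching.*
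2. *Suppose $F_{ij}(\infty,\infty)$ holds, with matching $\mu$. There is a set $K$ of students, depending only on the rankings induced by $\omega$, such that $F_{ij}(\xi,\infty)$ holds if and only if $\xi_k>e_{k\mu_k}$ for all $k\in K$. The analogous statement holds for $F_{ij}(\infty,\eta)$.*

*Proof.* Part 1 is monotonicity, because no student $k\ne i,j$ holds $x$ or $y$.

For part 2, call the profile at $(\infty,\infty)$ the base profile. Let $K$ be the set of students $k\neq i,j$ who receive $x$ when they alone depart from it by moving $x$ to the top. Given $\xi$, let $J$ be the set of students $k\ne i,j$ who prefer $x$ to $\mu_k$. By part 1, $F_{ij}(\xi,\infty)$ holds exactly when the outcome is $\mu$.

Suppose the outcome is $\mu$ and $k\in J$. By monotonicity, the outcome is also $\mu$ when $k$ alone moves $x$ to the top of the base profile. Hence $k\notin K$.

Conversely, suppose $J\cap K=\emptyset$. We show by induction on $|J|$ that the outcome is $\mu$. By strategy-proofness, a student who only raises $x$ either keeps his school or receives $x$.

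- If $J=\emptyset$, monotonicity applies directly.
- Let $J=\{k\}$. When $k$ moves $x$ to the top of the base profile he keeps $\mu_k$, since $k\notin K$. The outcome is then $\mu$ by non-bossiness, and monotonicity carries it to the given profile.
- Let $|J|\ge2$. For each $k\in J$, setting $\xi_k=\infty$ gives outcome $\mu$ by induction. So at the given profile each $k\in J$ receives $\mu_k$ or $x$. School $x$ has one seat, so some $k\in J$ receives $\mu_k$. Non-bossiness for this student gives outcome $\mu$.

The argument for $y$ is identical. ∎

*Proof of Proposition 2.* We have
$$\Delta_\varphi=\sum_{(i,j)}\Pr(F_{ij})-2\sum_{\{i,j\}}\Pr(G_{ij}).$$
The first sum does not depend on $\varphi$, by Lemma 2. It remains to show that SD maximizes the second.

**Step 1: moving the weight of one school to the other.** Fix $\{i,j\}$ and $\omega$, and suppose $G_{ij}(\infty,\infty)$ holds. Apply Lemma 3 to both $F_{ij}$ and $F_{ji}$, and take the larger threshold for each student. This gives numbers $s_k,t_k\ge0$ such that
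$$G_{ij}(\xi,\infty)\iff \xi_k>s_k\ \text{for all }k,\qquad G_{ij}(\infty,\eta)\iff \eta_k>t_k\ \text{for all }k. \tag{1}$$
Each of $s_k,t_k$ is either zero or one of the variables $e_{ka}$. Which one it is depends only on the rankings induced by $\omega$. Let $S=\sum_k s_k$ and $T=\sum_k t_k$. If $G_{ij}(\infty,\infty)$ fails, then $G_{ij}$ fails for all $\xi,\eta$, and we set $S=T=\infty$.

Put $W=w_x+w_y$ and $\alpha=w_x/W$. Part 1 of Lemma 3, the independence of $\xi$ and $\eta$, and convexity give
$$\Pr(G_{ij}\mid\omega)\ \le\ \exp(-w_xS-w_yT)\ \le\ \alpha\exp(-WS)+(1-\alpha)\exp(-WT). \tag{2}$$

Let $\Pr^x$ refer to the model in which $x$ has weight $W$, school $y$ is ranked last, and the other weights are unchanged. Define $\Pr^y$ symmetrically. The distribution of $\omega$ is the same in all three models. By (1), $\exp(-WS)=\Pr^x(G_{ij}\mid\omega)$ and $\exp(-WT)=\Pr^y(G_{ij}\mid\omega)$. Therefore
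$$\Pr(G_{ij})\le\alpha\,{\Pr}^x(G_{ij})+(1-\alpha)\,{\Pr}^y(G_{ij}). \tag{3}$$

**Step 2: a bound that does not depend on the mechanism.** Let $H_{ij}$ be the event that $i$ receives $x$ and $j$ receives $y$ when both report $Q$. By monotonicity, $H_{ij}\subseteq F_{ij}$. The events $H_{ij}$ and $H_{ji}$ are disjoint. Inclusion and exclusion then give
$${\Pr}^x(G_{ij})\le{\Pr}^x(F_{ij})+{\Pr}^x(F_{ji})-{\Pr}^x(H_{ij})-{\Pr}^x(H_{ji}). \tag{4}$$
By Lemma 2, the sum of the right side over all pairs does not depend on $\varphi$. Interchanging $x$ and $y$ leaves $G_{ij}$ unchanged and gives a bound of the same kind for $\Pr^y(G_{ij})$.

**Step 3: SD attains the bound.** Let $i$ precede $j$. Let $\mu$ be the outcome of SD for the other students on $O\setminus\{x,y\}$. Then $F_{ij}$ holds if and only if

- $\mu$ gives all of $X$ to students before $i$;
- each $k$ before $i$ prefers $\mu_k$ to both $x$ and $y$; and
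- each $k$ between $i$ and $j$ prefers $\mu_k$ to $y$.

For $F_{ji}$, replace $y$ by $x$ in the last condition.

If the first condition fails, all terms of (2) vanish. Otherwise $G_{ij}$ says that $\xi_k$ and $\eta_k$ both exceed $e_{k\mu_k}$ for each $k\ne i$ before $j$. So $S=T$, and both inequalities in (2) are equalities.

Under $\Pr^x$ the last condition for $F_{ij}$ is automatic. Hence $F_{ji}\subseteq F_{ij}=H_{ij}$, while $H_{ji}$ is empty. So (4) is an equality. The same holds for $\Pr^y$ by symmetry. ∎

### 4.2 Secure schools

To go beyond first choices, we need to know more about $C_{ij}$.

**Definition 2.** Given $P_{-ij}$, a school in $C_{ij}$ is **secure** if one of $i,j$ receives it whenever both rank it first.

**Proposition 3.** *Let $\varphi\in\Phi$.*

1. *If $|C_{ij}|\ge4$, at most one school in $C_{ij}$ is not secure. Under a TTCM, every school in $C_{ij}$ is secure, whatever the size of $C_{ij}$.*
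2. *$\sum_{\{i,j\}}\mathbb E\big[1/(|C_{ij}|+1)\big]\le n$.*

*Proof.* For part 1 we use induction on the number of students. Since $m\ge|C_{ij}|\ge4$, Fact 3 applies. Draw the pointers of all schools and of all students other than $i,j$.

Suppose these pointers contain a cycle. Its members receive the schools they point to, whatever the other students report. Fix their reports, and remove them and their schools. By monotonicity, the remaining students can move the removed schools to the bottom without affecting the outcome. We obtain a Pareto efficient and group strategy-proof mechanism on a smaller market, with the same $C_{ij}$ and the same secure schools. The induction hypothesis applies.

Suppose there is no cycle. Then the path from any school $a$ ends at $i$ or $j$. If $a$ is not brokered and both students rank it first, this path closes into a cycle. So $a$ is secure.

Under a TTCM the same argument works for every $m$. No school is brokered, and the smaller mechanism is again a TTCM.

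For part 2, let $i$ and $j$ report one common, uniformly random order, independent of $P_{-ij}$. Let $\rho_{ij}$ be the rank in this order of the better of the two schools they receive. It is at least the rank of the first element of $C_{ij}$, whose conditional mean is $(m+1)/(|C_{ij}|+1)$. Under SD the two ranks are equal. By Lemma 2, $\sum_{\{i,j\}}\mathbb E\rho_{ij}$ does not depend on $\varphi$. So the sum in part 2 is at most its value under SD, which is
$$\sum_{t=1}^n\frac{n-t}{m-t+2}\le n.\qquad∎$$

## 5 Characterizations of least collusion

All results in this section concern the model of Section 2.1, with $m\ge n$ acceptable one-seat schools and i.i.d. logit preferences.

**Theorem 1.** *Every Pareto efficient and group strategy-proof mechanism $\varphi$ satisfies $N^1(\varphi)\ge N^1(SD)$.*

*Proof.* Let $p_a=w_a/\sum_b w_b$ be the probability that $a$ is a student's first choice. The preferences of a pair are independent of those of the other students, so Lemma 1 gives
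$$N^1(\varphi)=\frac12\sum_{x\ne y}p_xp_y\,\Delta_\varphi(x,y,\emptyset). \tag{5}$$
Apply Proposition 2. ∎

**Theorem 2.** *Let $\varphi$ be Pareto efficient and group strategy-proof.*

1. *$N(\varphi)\ge N(SD)-13\kappa n$.*
2. *If $\varphi$ is a TTCM, then $N^*(\varphi)\ge N^*(SD)$ and $N(\varphi)\ge N(SD)-\kappa n$.*
3. *If $m=n$ and preferences are uniform, then*
$$N(\varphi)\ge\frac{n^2}{12}-13n\qquad\text{and}\qquad N(SD)\le\frac{n^2}{12}+n.$$

*Proof.* Fix $P$ and students $i,j$. For distinct schools $x,y$, put $X=U(P_i,y)\cup U(P_j,x)$. Call $(x,y)$ a *witness* if $x,y\notin X$ and the event $F_{ij}\setminus F_{ji}$ holds for $(x,y,X)$. Let $Z_{ij}$ be the number of witnesses. Note that $Z_{ij}=Z_{ji}$.

Let $\pi(x,y,X)$ be the probability that $U(P_i,y)\cup U(P_j,x)=X$. It depends on neither the pair nor the mechanism. By independence and Proposition 2,
$$Z(\varphi):=\sum_{\{i,j\}}\mathbb E Z_{ij}=\frac12\sum_{x\ne y}\ \sum_{X\subseteq O\setminus\{x,y\}}\pi(x,y,X)\,\Delta_\varphi(x,y,X)\ \ge\ Z(SD). \tag{6}$$

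We now compare witnesses with full collusions. If $(x,y)$ is a witness, then $x,y\in C_{ij}$. Moreover, $X$ contains no secure school. Otherwise we could move that school to the top of both $Q$ and $Q'$, and by monotonicity neither student would receive it.

Suppose the favorite schools of $i$ and $j$ in $C_{ij}$ are both secure. Then a witness must have $y$ and $x$ equal to these favorites. For this choice, $X$ is disjoint from $C_{ij}$. By part 1 of Lemma 1, $F_{ij}$ then means $(x,y)\in A_{ij}$, and $F_{ji}$ means $(y,x)\in A_{ij}$. By part 2 of that lemma, $Z_{ij}$ is the indicator of a full collusion.

By Proposition 3, this is always the case under a TTCM, including SD. So $Z=N^*$ for these mechanisms. Part 2 of the theorem follows from (6) and Proposition 1.

For general $\varphi$, condition on $P_{-ij}$ and write $c=|C_{ij}|$.

- If $c\le3$, then $Z_{ij}\le3\le12/(c+1)$, because a witness satisfies $y\,P_i\,x$.
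- If $c\ge4$, at most one school in $C_{ij}$ is not secure. So $y$ is among $i$'s two best schools in $C_{ij}$, and $x$ is among $j$'s two best. Hence $Z_{ij}\le4$. The probability that one of the two favorites is not secure is at most $2\kappa/c$.

In both cases, the conditional mean of $Z_{ij}$ exceeds the conditional probability of a full collusion by at most $12\kappa/(c+1)$. Part 2 of Proposition 3 and (6) give
$$N(\varphi)\ge N^*(\varphi)\ge Z(\varphi)-12\kappa n\ge N^*(SD)-12\kappa n.$$
Parts 1 and 3 now follow from Proposition 1. ∎

The next theorem identifies the TTCMs that are as good as SD.

**Theorem 3.** *Let $n\ge4$ and let $\varphi$ be a TTCM. The following are equivalent:*

1. *$N^1(\varphi)=N^1(SD)$;*
2. *$N^*(\varphi)=N^*(SD)$;*
3. *$\varphi$ coincides with a bi-polar serial dictatorship.*

*Proof.* **Statement 3 implies statements 1 and 2.** Let students 1 and 2 share the first two places. The pair $\{1,2\}$ can attain any two schools in either order, so it cannot collude. A pair of later students is affected by 1 and 2 only through the set of two schools they take. This set has the same distribution as under SD.

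Now let $i\in\{1,2\}$ and $j\ge3$. Fix the preference of the other leading student, and let $a$ be his first choice. If $i$ has top priority at $a$, then $A_{ij}$ is as under SD with $i$ first. Otherwise it is as under SD with $i$ second. For each fixed preference, the two choices of $i$ give each case once. So the expected totals equal those of SD.

**Statement 1 or 2 implies statement 3.** By (5) or (6), Proposition 2 holds with equality for $X=\emptyset$ and all $x,y$. Strict convexity in (2) then gives $S=T$ almost surely, for every pair.

Fix rankings of $O\setminus\{x,y\}$ for which $G_{ij}(\infty,\infty)$ holds. On the corresponding open set of values of $\omega$, the difference $S-T$ is a linear form that vanishes almost everywhere. Different students contribute different variables, so $s_k=t_k$ for each $k$. By (1) and part 1 of Lemma 3, the mechanism has the following property.

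> $(\star)$ Let all students other than $i,j$ rank $x$ and $y$ in the last two places. Let one of them move $x$ or $y$ to a given higher position. Then whether $G_{ij}$ holds does not depend on which of the two schools he moves.

Below, a student *asks for* a school if he ranks it first. We repeatedly use one consequence of efficiency. Suppose $i$ receives one of $x,y$ and $j$ asks for the other. Then that school is not left empty, and it does not go to a student who ranks it below all of $O\setminus\{x,y\}$.

*Claim 1. Let $x,y,z$ be distinct schools and $i,k,l$ distinct students. Suppose $i$ has top priority at $z$ and $k$ has top priority at $y$. Then neither of the following holds: (a) $l$ has top priority at $x$; (b) $i$ has top priority at $x$ and $l$ is second at $z$.*

Suppose (a) or (b) holds. Take a fourth student $j$, and consider a profile as in $(\star)$ in which $k$ and $l$ rank $z$ first.

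If $i$ asks for $y$, he trades with $k$, who receives $z$. If $i$ asks for $x$, he receives it and $l$ receives $z$. This happens by a trade in case (a), and in the step after $i$ leaves in case (b).

Let $k$ move $y$ to second place. When $i$ asks for $x$, student $k$ loses $z$ and takes $y$. So $G_{ij}$ fails. Let $k$ instead move $x$ to second place. Whichever of $x,y$ student $i$ asks for, efficiency lets $j$ obtain the other. So $G_{ij}$ holds, contradicting $(\star)$.

*Claim 2. If all schools have the same set $J$ of $t\ge1$ highest-priority students, they have the same student in place $t+1$.*

Suppose that place is held by $l$ at $x$ and by $j\ne l$ at $y$. Pick $i\in J$. Consider a profile as in $(\star)$ in which the other members of $J$ have distinct first choices. When $i$ asks for $x$ or $y$, the members of $J$ leave first, each with the school he asks for.

Let $l$ move $x$ to the top. When $i$ takes $y$, student $l$ takes $x$, so $G_{ij}$ fails. Let $l$ instead move $y$ to the top. When $i$ takes $x$, student $j$ obtains $y$ by priority. When $i$ takes $y$, student $j$ obtains $x$ by efficiency. So $G_{ij}$ holds, contradicting $(\star)$.

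We now finish the proof. By Claim 1(a), at most two students have top priority somewhere. If there is only one, repeated use of Claim 2 shows that $\varphi$ is an SD.

Suppose there are two, $i$ and $k$. If one of them has top priority at two or more schools, Claim 1(b) shows that the other is second at each of these schools.

Suppose that one of them, say $i$, has top priority at a single school $z$. If $i$ leaves with a school other than $z$, then $k$ leaves no later, since $k$ has top priority at that school. So $z$ never remains with $i$ gone and $k$ present. We may therefore move $k$ to second place at $z$ without changing the mechanism.

All schools now have the same set of two highest-priority students. Repeated use of Claim 2 shows that their orders agree from the third place on. ∎

**The count is not asymptotically invariant.** The following example shows that the excess over SD can be of order $n^2$.

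**Example 2.** Let $m=n$ and let preferences be uniform. In a *sequential dictatorship*, students choose one at a time, and the identity of the next chooser may depend on the earlier choices. These mechanisms belong to $\Phi$. Draw one at random by selecting the next chooser uniformly and independently after every history.

Condition on a history at which $i$ is about to choose from $c\ge2$ schools. Let $j$ be one of the other $c-1$ remaining students. Their favorites $y$ and $x$ among these schools differ with probability $(c-1)/c$. Suppose they differ.

Consider the order in which students are called before $j$ after $i$ takes $x$, and the corresponding order after $i$ takes $y$. These orders are independent of each other and of the preferences. The numbers $r,r'$ of schools left to $j$ are therefore independent and uniform on $\{1,\dots,c-1\}$.

Condition on both orders. Let the students in the first order choose from the remaining schools other than $x,y$, and let $T$ be the sum of the variables $e_{ka}$ of their choices. Define $T'$ likewise for the second order. Given $\omega$, the events $(x,y)\in A_{ij}$ and $(y,x)\in A_{ij}$ are independent, with probabilities $\exp(-T)$ and $\exp(-T')$. The survival probabilities computed in Proposition 1 give
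$$\mathbb E\exp(-T)=\frac r{c-1},\qquad \mathbb E\exp(-2T)=\frac{r(r+1)}{c(c-1)},$$
and similarly for $T'$. By the Cauchy–Schwarz inequality, both events occur with probability at most $(r+\frac12)(r'+\frac12)/(c(c-1))$.

Averaging over $r$ and $r'$, a full collusion has probability at least $\frac12-\frac{(c+1)^2}{4c^2}$. Multiplying by $c-1$ and summing over $c$ shows that some sequential dictatorship $\varphi$ has
$$N(\varphi)\ge N^*(\varphi)\ge\frac{(n-1)(n-4)}8.$$
Asymptotically, this is at least one pair in four.

**Remark 1.** The lower bounds hold for each priority profile separately. They therefore also hold for random priorities that are independent of preferences and known before reports are made.

**Remark 2.** As in Chen, Chen and Hsu, colluders know the other reports, and one of them may be left indifferent. The results count opportunities for collusion under these assumptions.

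## 6 Concluding remarks

Protecting every mutual best group does not reduce pairwise collusion to leading order. With acceptable one-seat schools and logit preferences with bounded weight ratios, no Pareto efficient and group strategy-proof mechanism improves on SD by more than $O(n)$ pairs in expectation. In a balanced uniform market, the smallest achievable fraction of colluding pairs tends to $1/6$. This measures how far these mechanisms are from the robust efficiency proposed by Chen, Chen and Hsu.

Two questions remain open. The first is whether the linear error term in Theorem 2 can be removed. The second is whether SD remains optimal when schools have several seats. Lemma 3 uses the single seat of a school in an essential way, so that extension needs a different argument.
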